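# An Exact Test for Gravity Convergence in Optical Flow-Based Visual-Inertial Odometry with an Isotropically Tuned Riccati Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which motions make the gravity estimate of the optical flow-based Riccati observer of Bouazza, Berkane, Hua and Hamel converge. Measurements are assumed exact, and the process weight is a constant multiple of the identity on each of its two blocks. Let $\beta(t)$ be the residual of an affine fit, over a sliding window, to the projector orthogonal to the inertial velocity. The gravity estimate converges from every initial condition if and only if $\int^\infty t^3\beta^2dt=\infty$. In that case the cascaded tilt estimate converges almost globally. Otherwise the velocity error grows linearly for all initial errors outside a hyperplane. When the velocity direction has three bounded derivatives, a total turning of order $\sqrt{\log t}$ suffices for gravity, and a large enough multiple of $\log t$ suffices for velocity. Both orders are sharp. On a logarithmic spiral with turn rate $\nu/t$, the velocity estimate converges from every initial condition exactly when $\nu>\sqrt{11}$.

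## I. Introduction

Optical flow lets a monocular camera measure the direction of its own velocity without maintaining a map. Bouazza, Berkane, Hua and Hamel [1] fuse this direction with data from an inertial measurement unit (IMU) in a Riccati observer for velocity and gravity. The gravity estimate then drives a complementary attitude filter [2]. The resulting visual-inertial odometry (VIO) scheme is almost globally stable when the velocity direction is persistently exciting (PE), so that the vehicle turns by a definite amount in every time window.

Earlier convergence results fall into two groups. The first relies on uniform excitation. It includes the direction-based observers of [3], [4] and the recent optical flow designs [5], [6]. In particular, [5] proves that a PE condition is equivalent to uniform observability for a per-feature version of [1].

The second group dispenses with uniformity. Barabanov and Ortega [7] give separate necessary and sufficient conditions for gradient estimators. Yi et al. [8] recover the state after one observable interval, using algebraic observers in place of the usual filter. Rawlings, Quah and Müller [9] characterize asymptotic stability of the Kalman filter for time-invariant plants. None of these works tells us how much a vehicle must turn for the observer of [1] to converge. The difficulty is that, without PE, the Riccati matrix can be unbounded, and the usual Lyapunov function no longer controls the error.

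This paper studies that question for exact measurements and a constant, block-isotropic process weight, a class that contains the tuning simulated in [1]. The main result is an explicit integral test that is necessary and sufficient for the gravity estimate to converge. It requires no smoothness of the velocity direction and does not depend on the gains. It can hold when the heading converges, and it can fail when the vehicle makes infinitely many full turns.

A second contribution concerns velocity. For directions with bounded second derivative, we bound the error by a polynomial in time multiplied by a decaying exponential of the total turning. We then find the exact power law on logarithmic spirals, which shows that logarithmic turning is the critical order.

The proofs follow the smoothed trajectory associated with the filter [10] and use a function that decreases along it, in the spirit of [9]. That function is built from a convexity identity of the kind used for Saint-Venant's principle in elasticity [11]. Measuring a function by its local affine residuals is an idea from harmonic analysis [12].

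Section II fixes notation and the excitation measures, and Section III states the problem. Section IV treats gravity and attitude, and Section V treats velocity. Section VI gives examples, and Section VII concludes.

## II. Preliminaries

### A. Mathematical notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $u^\times$ for the cross-product matrix. Let $\bar\pi_u=|u|^2I_3-uu^\top$ and, for $u\ne0$, $\pi_u=\bar\pi_u/|u|^2$. Unit vectors satisfy $\|\pi_u-\pi_{u'}\|=\sqrt2\,|\pi_uu'|$.

The observer starts at $t=1$, and a window length $\delta>0$ is fixed. The notation $X\lesssim Y$ means that $X$ is at most a constant times $Y$, and $X\asymp Y$ means that both inequalities hold. Unless stated otherwise, these constants and the positive constants $c$ depend only on $\delta$ and on the tuning in Assumption 1 below.

On an interval of fixed length, we use the standard Sobolev and interpolation inequalities
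$$\sup|h|\lesssim\|h\|_{L^2}+\|\dot h\|_{L^2},\qquad \|\dot h\|_{L^2}\lesssim\|h\|_{L^2}^{1-1/k}\|h^{(k)}\|_{L^2}^{1/k}+\|h\|_{L^2},\quad k=2,3.\tag{1}$$

### B. Relevant measures of excitation

Let $\eta:[1,\infty)\to\mathrm S^2$ be measurable, and set $\Pi(t)=\pi_{\eta(t)}$. The PE condition of [1] requires $\frac1\delta\int_t^{t+\delta}\Pi\ge\bar\mu I_3$ for some $\bar\mu>0$ and all $t$.

**Definition 1 (Bending and total turning).** The bending $\beta(t)\ge0$ and its weighted integral $\Gamma$ are given by
$$\beta(t)^2=\min_{M_0,M_1\in\mathbb R^{3\times3}}\frac1\delta\int_0^\delta\|\Pi(t+h)-M_0-hM_1\|^2dh,\qquad \Gamma=\int_1^\infty t^3\beta(t)^2dt.$$
For $\eta$ of class $C^1$, the total turning is $\Theta(T)=\int_1^T|\dot\eta|\,dt$.

Taking $M_0=I_3$ and $M_1=0$ shows that $\beta\le1$. A constant rotation of $\eta$ leaves $\beta$ unchanged, so it can be computed in a gyro-integrated frame.

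**Lemma 1.** *The optimal slope satisfies $\|M_1\|^2\lesssim\beta(t)$. Under PE, $\beta\gtrsim\bar\mu$.*

*Proof.* Let $\Delta$ be the residual of the fit. Since $\|\Pi\|^2=2$, the quadratic polynomial $\|M_0+hM_1\|^2-2=\|\Delta\|^2-2\langle\Pi,\Delta\rangle$ has $L^1$ norm $\lesssim\beta$. The same bound therefore holds for its leading coefficient.

Let $\lambda_i$ be the eigenvalues of the window mean of $\eta\eta^\top$. The variance of $\Pi$ over the window is $1-\sum\lambda_i^2\ge1-\max\lambda_i\ge\bar\mu$. It also equals $\beta^2+\delta^2\|M_1\|^2/12\lesssim\beta$. ∎

## III. Problem Description

The attitude $R$ and inertial velocity $v$ obey $\dot R=R\omega^\times$ and $\dot v=Ra+g$, where $g\neq0$ is the constant gravity vector. The IMU measures $\omega$ and $a$. The camera measures $\eta_v=R^\top\eta$, where $\eta=v/|v|$. The observer of [1] is
$$\dot{\hat v}^{\mathcal B}=-\omega^\times\hat v^{\mathcal B}+a+z+\sigma_v,\qquad \dot z=-\omega^\times z+\sigma_g,\qquad \begin{bmatrix}\sigma_v\\ \sigma_g\end{bmatrix}=-P_{\mathcal B}C^\top D\pi_{\eta_v}\hat v^{\mathcal B},$$
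$$\dot P_{\mathcal B}=A_{\mathcal B}P_{\mathcal B}+P_{\mathcal B}A_{\mathcal B}^\top-P_{\mathcal B}C^\top DCP_{\mathcal B}+S,$$
where $C=[\pi_{\eta_v}\ \ 0]$, $A_{\mathcal B}=A-I_2\otimes\omega^\times$ and $A=\begin{bmatrix}0&I_3\\0&0\end{bmatrix}$.

**Assumption 1.** The measurements are exact, $\omega$ and $a$ are continuous, and $v\neq0$ almost everywhere. Moreover, $P_{\mathcal B}(1)>0$, $S=\operatorname{diag}(s_vI_3,s_gI_3)$, and $D(t)$ is measurable and symmetric with $d_1I_3\le D\le d_2I_3$. The numbers $s_v,s_g,d_1,d_2$ are positive constants.

This assumption holds throughout. The simulations in [1] correspond to $s_v=s_g=30$ and $D=5I_3$.

Define the inertial errors $\tilde v=v-R\hat v^{\mathcal B}$ and $\tilde z=g-Rz$, and let $x=(\tilde v,\tilde z)$ and $x_1=x(1)$. With $P=(I_2\otimes R)P_{\mathcal B}(I_2\otimes R)^\top$, one obtains
$$\dot x=(A-P\bar Q)x,\qquad \dot P=AP+PA^\top-P\bar QP+S.\tag{2}$$
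Here $\bar Q=\operatorname{diag}(Q,0)$ and $Q=\Pi RDR^\top\Pi$, so that $d_1\Pi\le Q\le d_2\Pi$. We ask which motions give $\tilde z\to0$, and how much turning gives $\tilde v\to0$.

## IV. Gravity and Attitude Convergence

### A. A fourth-order representation of the error

Fix a solution $x$ of (2) and a horizon $T>1$, and put $\rho=s_v/s_g$. The *lift* $f=f_T$ of $x$ is the solution on $[1,T]$ of
$$f^{(4)}=-s_gQe,\qquad e=f-\rho\ddot f,\qquad (f,\dot f,\ddot f,\dddot f)(T)=(\tilde v(T),\tilde z(T),0,0).\tag{3}$$
We extend $f$ affinely beyond $T$. Let $E=|\ddot f|^2+\rho|\dddot f|^2+s_ge^\top Qe$ on $[1,T]$, and $E=0$ afterwards. Define
$$J(t)=\int_t^\infty E,\qquad H=|\dot f|^2-f\cdot\ddot f+\frac\rho2|\ddot f|^2,\qquad w=\dot f-\frac ft,\qquad U=H+tJ+|w|^2.$$
Since $|f^{(4)}|^2\lesssim E$, the definitions and (1) give
$$|\ddot f|^2+|\Pi f|^2\lesssim E\ \text{ on }[1,T],\qquad |\ddot f|^2+|\dddot f|^2\lesssim J.\tag{4}$$

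**Lemma 2.** *For every motion, the following hold.*

1. *$\dot H=-J=\dot f\cdot\ddot f-e\cdot\dddot f$, and $H$ is convex, nonincreasing and nonnegative.*
2. *$\frac13(tE+|w|^2/t)\le-\dot U\le3(tE+|w|^2/t)$.*
3. *$U(T)=|\tilde z(T)|^2+|\tilde z(T)-\tilde v(T)/T|^2$ and $U(1)\lesssim|x_1|^2$.*
4. *As $T\to\infty$, $f_T$ converges locally uniformly, with three derivatives, to a limit $f_\infty$.*

*Proof.* Differentiation and (3) give $\dot H=\dot f\cdot\ddot f-e\cdot\dddot f$ and $\ddot H=E$. Since $\dot H(T)=0$ and $H(T)=|\tilde z(T)|^2$, item 1 follows.

From $\dot w=\ddot f-w/t$ we get $-\dot U=tE-2w\cdot\ddot f+2|w|^2/t$. Item 2 follows from $2|w||\ddot f|\le\frac23t|\ddot f|^2+\frac32|w|^2/t$.

The value of $U(T)$ is read from (3). To bound $U(1)$, set $X=(e,\dot f)$ and $\Lambda=s_g^{-1}(-\dddot f,\ddot f)$. Then $\dot X=AX+S\Lambda$ and $\dot\Lambda=\bar QX-A^\top\Lambda$. Hence $X-P\Lambda$ solves the error equation in (2). It equals $x$ at time $T$, so
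$$x=X-P\Lambda\quad\text{on }[1,T].\tag{5}$$
As $X\cdot\Lambda=-J/s_g\le0$, we have $x^\top P^{-1}x\ge X^\top P^{-1}X+\Lambda^\top P\Lambda$. Thus $|X(1)|+|\Lambda(1)|\lesssim|x_1|$, which proves item 3.

Finally, $\dot\Lambda=-(A-P\bar Q)^\top\Lambda+\bar Qx$. Writing $x(t)=\Psi(t)x_1$, this gives $\Lambda(1)=-\big(\int_1^T\Psi^\top\bar Q\Psi\big)x_1$. The matrix in parentheses is nondecreasing in $T$, and it is bounded by the preceding estimate. So $\Lambda(1)$ converges, as does $X(1)$ by (5). This proves item 4. ∎

**Lemma 3.** *Let $\tau\ge1$, $p=\dot f(\tau)$ and $\varepsilon^2=U(\tau)-U(4\tau)$. Let $\bar H$ be the mean of $H$ on $[\tau,2\tau]$. Then*
$$|w|+|\dot f-p|+|f/t-p|\lesssim\varepsilon\quad\text{on }[\tau,4\tau],\tag{6}$$
$$\big|\bar H-|p|^2\big|\lesssim\varepsilon|p|+\varepsilon^2,\qquad U(4\tau)\le2\bar H+|w(4\tau)|^2,\tag{7}$$
$$|p|^2\lesssim U(\tau)\lesssim|p|^2+\varepsilon^2.\tag{8}$$
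*In particular, $|\dot f|+|f|/t\lesssim\sqrt U$ everywhere.*

*Proof.* Lemma 2 and the Cauchy–Schwarz inequality give $\int_\tau^{4\tau}(|\ddot f|+|w|/t)\lesssim\varepsilon$. This bounds the variations of $\dot f$ and $w$, as well as the minimum of $|w|$, and so proves (6).

Substitution in $H$ gives the first part of (7). The second follows from $\bar H\ge H(2\tau)\ge H(4\tau)+2\tau J(4\tau)$. Since $\bar H$ and $\varepsilon^2$ are at most $U(\tau)$, estimates (6) and (7) imply (8). ∎

The next lemma bounds the bending in terms of the lift.

**Lemma 4.** *Let $\mu(t)^2=\int_t^{t+\delta}(|\ddot f|^2+|\Pi f|^2)$. At any time where $|f|>2\delta|\dot f|$,*
$$\beta\lesssim\frac{|\dot f|\,|f\times\dot f|}{|f|^3}+\frac\mu{|f|}.$$

*Proof.* Put $l(h)=f(t)+h\dot f(t)$ for $0\le h\le\delta$. Then $|l|\asymp|f(t)|$ and $|l(h)-f(t+h)|\lesssim\mu$. Hence $\|\Pi(t+h)-\pi_{l(h)}\|=\sqrt2|\Pi l|/|l|$ has $L^2$ norm $\lesssim\mu/|f(t)|$.

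The vector $l$ moves in a plane, and its polar angle $\vartheta$ satisfies $|\vartheta'|=|f(t)\times\dot f(t)|/|l|^2$. Therefore
$$\|\partial_h^2\pi_l\|\lesssim|\vartheta''|+\vartheta'^2\lesssim|\dot f||f\times\dot f|/|f|^3.$$
It remains to use the first-order Taylor polynomial of $\pi_l$ in Definition 1. ∎

### B. Gravity estimation

When $\Gamma$ is finite, the line of motion stays close to a slowly varying one.

**Lemma 5.** *If $\Gamma<\infty$, there is a smooth unit vector $u(t)$, defined for large $t$, such that*
$$\zeta(\tau)^2:=\int_\tau^\infty\big(t^3|\Pi u|^2+t^3|\ddot u|^2+t|\dot u|^2\big)dt+\sup_{t\ge\tau}t^2|\dot u|^2\to0\quad\text{as }\tau\to\infty.$$

*Proof.* Let $M=\varphi*\Pi$, where $\varphi$ is smooth, even, supported in $(-\delta/4,\delta/4)$ and of integral one. This convolution reproduces affine functions, so
$$\int_{t+\delta/4}^{t+3\delta/4}\big(\|\Pi-M\|^2+\|\ddot M\|^2\big)\lesssim\beta(t)^2.$$
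Consequently $\int^\infty t^3(\|\Pi-M\|^2+\|\ddot M\|^2)<\infty$.

It follows that $\dot M$ has a limit, which is zero because $M$ is bounded. Cauchy–Schwarz then gives $\|\dot M(t)\|\le\int_t^\infty\|\ddot M\|=o(1/t)$. Integrating by parts yields Hardy's inequality $\int_\tau^\infty t\|\dot M\|^2\le\int_\tau^\infty t^3\|\ddot M\|^2$.

The distance from $M(t)$ to the compact manifold $\{\pi_u:u\in\mathrm S^2\}$ is Lipschitz and square integrable, so it tends to zero. For large $t$, the nearest point depends smoothly on $M$ and can be written $\pi_{u(t)}$ with $u$ smooth. We conclude from the bounds $|\Pi u|\lesssim\|\Pi-M\|$, $|\dot u|\lesssim\|\dot M\|$ and $|\ddot u|\lesssim\|\ddot M\|+\|\dot M\|^2$. ∎

**Theorem 1.** *Under Assumption 1, $\tilde z\to0$ for every initial error if and only if $\Gamma=\infty$. More precisely:*

1. *For every motion, with $\Gamma_k=\int_{2^k}^{2^{k+1}}t^3\beta^2dt$,*
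$$|\tilde z(T)|+\frac{|\tilde v(T)|}T\lesssim\exp\Big(-c\sum_{1\le2^k\le T}\min\{1,\Gamma_k\}\Big)|x_1|.$$
2. *If $\Gamma<\infty$, there is a nonzero linear form $\ell$ on $\mathbb R^6$ such that, with $u$ as in Lemma 5,*
$$\tilde z(T)=\ell(x_1)u(T)+o(1),\qquad\tilde v(T)=T\,\ell(x_1)u(T)+o(T).$$

*Proof of item 1).* Let $\tau=2^k$ satisfy $\tau_0\le\tau\le T/4$, where $\tau_0\ge\delta$ is a large constant. We claim that
$$U(4\tau)\le\exp(-c\min\{1,\Gamma_k\})\,U(\tau).$$
By homogeneity, assume $U(\tau)=1$. We may also assume that $\varepsilon$ in Lemma 3 is below a small constant, since otherwise the claim is immediate.

By (6) and (8), on $[\tau,4\tau]$ we have $|f|\asymp\tau$, $|\dot f|\asymp1$ and $|f\times\dot f|=|f\times w|\lesssim\tau\varepsilon$. Lemma 4 gives $\beta\lesssim\varepsilon/\tau^2+\mu/\tau$ on $[\tau,2\tau]$. By (4) and Lemma 2, $\int_\tau^{2\tau}\mu^2\lesssim\varepsilon^2/\tau$. Hence $\Gamma_k\lesssim\varepsilon^2$, which proves the claim.

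Multiply these inequalities separately over even and odd $k$, and use item 3 of Lemma 2. Only a bounded number of indices has been omitted, so item 1 follows. If $\Gamma=\infty$, the sum in the exponent diverges.

*Proof of item 2).* We construct $\ell$, show that it is nonzero, and then show that the other error components vanish.

*Construction of $\ell$.* For $s\le T$, let $\phi(t)=(t-s)u(t)$. Two integrations by parts, using the terminal conditions in (3), give
$$\ddot f(s)\cdot u(s)=\int_s^T\big(f^{(4)}\cdot\phi-\ddot f\cdot\ddot\phi\big)dt.$$
Since $|e^\top Qu|\lesssim\sqrt E\,|\Pi u|$, it follows that
$$|\ddot f(s)\cdot u(s)|\lesssim\int_s^T\sqrt E\,\big(t|\Pi u|+t|\ddot u|+|\dot u|\big)dt.\tag{9}$$
This holds for any smooth unit vector $u$. Now take $u$ from Lemma 5 and $\tau<T$ with $\zeta(\tau)\le1$. By Fubini's theorem, Cauchy–Schwarz and $\int_\tau^TtE\le3U(\tau)$,
$$\tau|\ddot f(\tau)\cdot u(\tau)|+\int_\tau^T|\ddot f\cdot u|\lesssim\zeta(\tau)\sqrt{U(\tau)}.\tag{10}$$
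The identity $u\cdot\ddot u=-|\dot u|^2$ gives
$$|f\cdot\ddot u|\lesssim|f|\big(|\dot u|^2+|\Pi u||\ddot u|\big)+|\Pi f||\ddot u|.$$
As $|f|\lesssim t\sqrt{U(\tau)}$ for $t\geq\tau$, both $\int_\tau^T|f\cdot\ddot u|$ and $\sup_{[\tau,T]}|f\cdot\dot u|$ obey the bound in (10). Integrating $\frac d{dt}(\dot f\cdot u-f\cdot\dot u)=\ddot f\cdot u-f\cdot\ddot u$, we obtain
$$|\tilde z(T)\cdot u(T)-\dot f_T(\tau)\cdot u(\tau)|\lesssim\zeta(\tau)\sqrt{U(\tau)}.\tag{11}$$
By items 3 and 4 of Lemma 2, the following limits exist and agree:
$$\ell(x_1):=\lim_{T\to\infty}\tilde z(T)\cdot u(T)=\lim_{\tau\to\infty}\dot f_\infty(\tau)\cdot u(\tau).$$

*Nonvanishing of $\ell$.* For $\tau<T$, the linear map $x_1\mapsto(e(\tau),\dot f(\tau))$ is injective. Indeed, if its value is zero, then $J(\tau)=0$. So $f=e$ is affine on $[\tau,T]$ with zero initial data, and $x(T)=0$. We can therefore choose $x_1$, depending on $\tau$ and $T$, so that
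$$e(\tau)=0,\qquad\dot f(\tau)=u(\tau).\tag{12}$$
At time $\tau$ we then have $f=\rho\ddot f$, $0\le H=1-\frac\rho2|\ddot f|^2$ and $J=-\ddot f\cdot u$. Thus
$$|f(\tau)|\lesssim1,\qquad U(\tau)\lesssim1+\tau|\ddot f(\tau)\cdot u(\tau)|.\tag{13}$$
With (10), this gives $U(\tau)\lesssim1$.

Fix $\tau$ large enough that (11) gives $\tilde z(T)\cdot u(T)\ge1/2$ for all $T>\tau$. By (4) and (5), $x(\tau)$ is bounded uniformly in $T$, and hence so is $x_1$. The linear forms $x_1\mapsto\tilde z(T)\cdot u(T)$ therefore have norms bounded away from zero. Their limit $\ell$ is nonzero.

*The other components.* Fix $x_1$, and write $U_T$ and $U_\infty$ for the functions associated with $f_T$ and $f_\infty$, where $J=-\dot H$. The local estimates of Lemmas 2 and 3 pass to the limit. For $f_\infty$, we have $\varepsilon\to0$ as $\tau\to\infty$. Also $tJ\to0$, because $H$ is convex, nonincreasing and nonnegative. Then (6) and (7) give $U_\infty(\tau)-|p|^2\to0$, where $p=\dot f_\infty(\tau)$.

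For $t\in[\tau,2\tau]$,
$$|\pi_{u(\tau)}p|\lesssim|\Pi(t)f_\infty(t)|/t+\varepsilon+|p|\big(|\Pi(t)u(t)|+\zeta(\tau)\big).$$
Both $\Pi f_\infty$ and $\Pi u$ are square integrable, so averaging over $t$ shows that $\pi_{u(\tau)}p\to0$. Hence $U_\infty(\tau)\to\ell(x_1)^2$. Since $U_T(T)\le U_T(\tau)$, we get $\limsup U_T(T)\le\ell(x_1)^2$. On the other hand, at time $T$,
$$U_T(T)=(\tilde z\cdot u)^2+|\pi_u\tilde z|^2+|\tilde z-\tilde v/T|^2.$$
The first term tends to $\ell(x_1)^2$, so the other two tend to zero. ∎

**Remark 1.** The observer does not involve $\delta$, so Theorem 1 shows that the condition $\Gamma=\infty$ is independent of the window length. Item 1 also bounds the gravity error uniformly over all motions, even when $P$ is unbounded.

**Corollary 1.** *Suppose that $\eta$ is $C^3$ with bounded derivatives up to order three. If $\limsup\Theta(T)/\sqrt{\log T}>0$, then $\Gamma=\infty$. Conversely, for every positive function $\psi(T)=o(\sqrt{\log T})$, some motion in this class has $\limsup\Theta/\psi=\infty$ and $\Gamma<\infty$.*

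*Proof.* Suppose $\Gamma<\infty$, and take $M$ from the proof of Lemma 5. Let $\Delta_j$ be the $L^2$ norm of $\Pi-M$ on $[j,j+1]$. By (1) and Hölder's inequality, with constants depending on the derivative bounds,
$$\int^\infty\|\dot\Pi-\dot M\|\lesssim\sum\Delta_j^{2/3}\le\Big(\sum j^3\Delta_j^2\Big)^{1/3}\Big(\sum j^{-3/2}\Big)^{2/3}<\infty.$$
Moreover, $\int^\infty t\|\dot M\|^2<\infty$ implies $\int^T\|\dot M\|=o(\sqrt{\log T})$. As $\|\dot\Pi\|=\sqrt2|\dot\eta|$, we get $\Theta(T)=o(\sqrt{\log T})$.

For the converse, consider planar unit-speed motion with heading $\theta(\log t)$, where $\theta'$ is bounded. Taylor's formula gives $\beta(t)^2\lesssim\int_t^{t+\delta}\|\ddot\Pi\|^2$, and $t^2\|\ddot\Pi\|=O(|\theta'|+|\theta''|)$. Hence
$$\theta',\theta''\in L^2(0,\infty)\quad\Longrightarrow\quad\Gamma<\infty.\tag{14}$$
Let $b\ge0$ be smooth, supported in $(1/2,1)$ and of integral one. Choose $y_j\ge1$ with $y_{j+1}\ge2y_j$ and $2^{-j}\sqrt{y_j}\ge j\,\psi(\exp y_j)$. Set $\theta'(y)=\sum_j2^{-j}y_j^{-1/2}b(y/y_j)$. This motion has bounded derivatives, (14) applies, and $\Theta(\exp y_j)\ge j\,\psi(\exp y_j)$. ∎

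### C. Attitude estimation on SO(3)

Let $m$ be the inertial magnetic direction, $m^{\mathcal B}=R^\top m$ its measurement, and $\bar m=\pi_gm$. The second stage of [1] is
$$\dot{\hat R}=\hat R\omega^\times-\sigma_R^\times\hat R,\qquad\sigma_R=k_z\,g\times\hat Rz+k_m\,\bar m\times\hat R\bar\pi_zm^{\mathcal B},$$
with $k_z>0$ and $k_m\ge0$. Its error $\tilde R=\hat RR^\top$ obeys $\dot{\tilde R}=-\sigma_R^\times\tilde R$.

**Theorem 2.** *Under Assumption 1:*

1. *If $\Gamma=\infty$, then for every $x_1$ and almost every $\hat R(1)$, $\tilde Rg\to g$. If also $k_m>0$ and $\bar m\ne0$, the conclusion strengthens to $\tilde R\to I_3$.*
2. *Suppose that $\Gamma<\infty$, $k_m=0$, and $|g\times\eta|$ is bounded away from zero. If $\ell(x_1)\ne0$, then $\tilde Rg\not\to g$ for every $\hat R(1)$.*

*Proof of item 1).* The error follows the time-varying gradient ascent of
$$F_t(\tilde R)=k_z\,g^\top\tilde R(g-\tilde z)+k_m\,\bar m^\top\tilde R\,\bar\pi_{g-\tilde z}m.$$
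In terms of a unit quaternion $q$ representing $\tilde R$, we have $F_t=q^\top B(t)q$ with $B$ symmetric, and $\dot q=\frac12(I_4-qq^\top)Bq$. As for any Rayleigh quotient flow [13], $q=y/|y|$ with $\dot y=\frac12B(t)y$.

By Theorem 1, $B(t)\to B_\infty$. The limiting function is $k_zg^\top\tilde Rg+k_m|g|^2\bar m^\top\tilde R\bar m$. Its maximizers are the attitudes named in item 1, and they correspond to the top eigenspace of $B_\infty$.

Let $\lambda_+>\lambda_-$ be the two largest distinct eigenvalues of $B_\infty$, and let $s$ be the squared norm of the projection of $q$ onto the top eigenspace. Then
$$\dot s\ge(\lambda_+-\lambda_-)s(1-s)-2\|B-B_\infty\|.$$
So either $s\to1$ or $s\to0$, and the first case occurs whenever $s\ge1/2$ at a sufficiently late time. The exponential growth rate of $y$ is $\lambda_+/2$ in the first case and at most $\lambda_-/2$ in the second. The solutions of the second kind, together with zero, thus form a proper linear subspace. The corresponding attitudes have measure zero.

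*Proof of item 2).* Suppose $\tilde Rg\to g$. Theorem 1 gives
$$\tfrac d{dt}(\tilde Rg)=k_z\ell(x_1)\,(g\times\tilde Ru)\times g+o(1).$$
The leading term is Lipschitz, and its integral over any window of fixed length tends to zero. So the term itself tends to zero. It follows that $|g\times u|=|\tilde Rg\times\tilde Ru|\to0$. Since $\Pi u$ is square integrable, this contradicts the lower bound on $|g\times\eta|$. ∎

## V. Velocity Convergence from Total Turning

When $\Gamma=\infty$, Theorem 1 guarantees $\tilde v=o(t)$. This section finds the order of turning that guarantees $\tilde v\to0$.

### A. A sufficient amount of turning

**Lemma 6.** *There is a constant $N_0\ge\max\{1,\delta\}$ with the following property. If an interval $I\subset[1,T]$ of length $L$ satisfies $\int_I\sqrt\beta\ge N_0$, then $|f|^2+L^2|\dot f|^2\lesssim L^3\int_IE$ on $I$.*

*Proof.* Let $t_0$ minimize $|f|$ on $I$. Set $d=|f(t_0)|$, $s=|t-t_0|/L$ and $\varepsilon^2=L^3\int_I(|\ddot f|^2+|\Pi f|^2)$. Then
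$$L\Big|\int_{t_0}^t|\ddot f|\Big|\le\varepsilon\sqrt s,\qquad|f(t)-f(t_0)-(t-t_0)\dot f(t_0)|\le\varepsilon s^{3/2}.\tag{15}$$
If $d+L|\dot f(t_0)|\le2\varepsilon$, the conclusion follows from (4) and (15).

Otherwise, normalize so that $d+L|\dot f(t_0)|=1$ and $\varepsilon<1/2$. By (15), $|f|\ge s/2-2d$. Together with $|f|\ge d$, this gives $|f|\ge(d+s)/7$. Also $L|\dot f|\le2$ and $|f|\le d+2s$. Integrating $\frac d{dt}(f\times\dot f)=f\times\ddot f$ yields $L|f\times\dot f|\lesssim d+(d+s)\sqrt s$.

Remove from $I$ its final portion of length $\delta$ and the times with $|t-t_0|\le28\delta$. On the remaining set, Lemma 4 gives
$$\sqrt\beta\lesssim\frac1L\Big(\frac{\sqrt d}{(d+s)^{3/2}}+s^{-3/4}\Big)+\sqrt{\frac\mu s}.$$
The first two terms have bounded integrals in $t$. For the last, Hölder's inequality gives
$$\int\sqrt{\mu/s}\,dt\le\Big(\int\mu^2dt\Big)^{1/4}\Big(\int s^{-2/3}dt\Big)^{3/4}\lesssim L^{-3/4}L^{3/4}=1.$$
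The removed set contributes at most $57\delta$. So $\int_I\sqrt\beta\lesssim1$, and a large $N_0$ excludes this case. ∎

**Theorem 3.** *Under Assumption 1:*

1. *For every motion, with $N(T)=\int_1^T\sqrt\beta\,dt$,*
$$|\tilde v(T)|+T|\tilde z(T)|\lesssim T^{3/2}\exp(-cN(T))\,|x_1|.$$
2. *If $\eta$ is $C^2$ with $\ddot\eta$ bounded, the same bound holds with $\Theta$ in place of $N$, and with constants depending also on $\sup|\ddot\eta|$. For that value of $c$, $x\to0$ whenever $\liminf\Theta(T)/\log T>3/(2c)$.*

*Proof of item 1).* Starting at $t=1$, take $n=\lfloor N(T)/N_0\rfloor$ consecutive intervals, each with $\int\sqrt\beta=N_0$. If $n=0$, use Theorem 1. Each interval $I=[t_1,t_2]$ has length $L\ge1$, and $H(t)\ge(t_2-t)J(t_2)$ on it. By Lemma 6,
$$\tfrac12L^2J(t_2)\le\int_IH\lesssim L^2\int_IE=L^2\big(J(t_1)-J(t_2)\big).$$
Thus $J$ contracts by a fixed factor on each interval. At the start $t_*$ of the last interval, $J(t_*)\lesssim\exp(-cn)|x_1|^2$. Lemma 6 and Taylor's formula then give $|f(T)|+T|\dot f(T)|\lesssim T^{3/2}\sqrt{J(t_*)}$.

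*Proof of item 2).* On a window, $\dot\Pi=M_1+\dot\Delta$, where $\Delta$ is the residual of the fit. Since $|\dot\eta|^2\le|\ddot\eta|$, the matrix $\ddot\Delta=\ddot\Pi$ is bounded. Lemma 1 and (1) give $\|M_1\|+\|\dot\Delta\|_{L^2}\lesssim\sqrt\beta$. Hence $\Theta(t+\delta)-\Theta(t)\lesssim\sqrt{\beta(t)}$, and integration yields $\Theta(T)\lesssim1+N(T)$. ∎

**Remark 2.** Under PE, Lemma 1 shows that $N$ grows linearly, so Theorem 3 recovers exponential decay from the initial time for this class of tunings.

### B. The threshold on logarithmic spirals

Consider the direction
$$\eta(t)=\big(\cos(\nu\log t),\ \sin(\nu\log t),\ 0\big),\qquad\nu>0.\tag{16}$$
At constant speed, the path is a logarithmic spiral, and $\Theta(T)=\nu\log T$. The gravity estimate converges for every $\nu$ by Corollary 1. In this subsection, constants may also depend on $\nu$. Define
$$r_{1,2}=\frac32-\Big(3\nu^2+\frac54\mp\sqrt{8\nu^4+5\nu^2+1}\Big)^{1/2},\qquad r_2<r_1.$$

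**Theorem 4.** *Under Assumption 1 and (16), there is a nonzero linear form $\ell_\nu$ such that*
$$\tilde v(T)=T^{r_1}\big(\ell_\nu(x_1)\,\eta(T)+o(1)\big).$$
*Hence $\tilde v\to0$ for every initial error if and only if $\nu>\sqrt{11}$. If $\nu<\sqrt{11}$, then $|\tilde v|\to\infty$ for all initial errors outside a hyperplane.*

*Proof.* Let $\phi_r=t^r\eta(t)$. Identifying the plane of motion with $\mathbb C$ gives $\phi_r=t^{r+i\nu}$. Thus
$$\eta\cdot\phi_r^{(4)}=\chi(r)t^{r-4},\qquad\chi(r)=\operatorname{Re}\prod_{j=0}^3(r-j+i\nu).$$
Expanding,
$$\chi(\tfrac32+y)=y^4-(6\nu^2+\tfrac52)y^2+(\nu^2+\tfrac14)(\nu^2+\tfrac94).$$
So $\chi$ has the simple roots $r_2<r_1<3-r_1<3-r_2$. Since $(\frac32-r_2)^2>3\nu^2+\frac94$, we have $r_2<0$. From $\chi(1)=\nu^4+\nu^2>0$ we get $r_1<1$. From $\chi(0)=\nu^2(\nu^2-11)$, the sign of $r_1$ is that of $11-\nu^2$. It remains to prove the asymptotic formula.

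*Step 1: a preliminary decay bound.* Consider lifts $f_n$ with horizons $T_n$, and times $\tau_n$, such that $\tau_n\to\infty$, $T_n/\tau_n\to\infty$ and $U_n(\tau_n)\lesssim1$. Let $O_n$ be the rotation with $\eta(\tau_ns)=O_n\eta(s)$, and set
$$F_n(s)=O_n^\top f_n(\tau_ns)/\tau_n,\qquad s\ge1.$$
Lemmas 2 and 3 and (4) give
$$\frac{|F_n|}s+|F_n'|\lesssim1,\qquad\int_1^\infty s|F_n''|^2ds\lesssim1,\qquad\int_1^{T_n/\tau_n}|\Pi F_n|^2ds\lesssim\tau_n^{-4}.$$
A subsequence converges, locally in $C^1$ and weakly in $H^2$, to a limit $F=p(s)\eta(s)$ with $p$ scalar.

By (3), $\eta\cdot F_n^{(4)}=0$. In the limit, $p$ solves an Euler equation with indicial polynomial $\chi$. The bound $|p|\lesssim s$ excludes the two roots above $2$, and $p(1),p'(1)$ are bounded. Therefore
$$F=c_1\phi_{r_1}+c_2\phi_{r_2},\qquad|c_1|+|c_2|\lesssim1.\tag{17}$$
For fixed $\lambda\ge1$, the mean of $H_n$ on $[\lambda\tau_n,2\lambda\tau_n]$ tends to the mean of $|F'|^2-F\cdot F''$ on $[\lambda,2\lambda]$. Also $|w_n(\tau_ns)|\to|F'-F/s|$. By (7),
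$$\limsup U_n(4\lambda\tau_n)\lesssim\lambda^{2r_1-2},$$
with a constant independent of $\lambda$.

Fix $\lambda$ large. There is then $\tau_*\ge4\lambda$ such that every lift satisfies $U(4\lambda\tau)\le(4\lambda)^{2r_1-3/2}U(\tau)$ whenever $\tau_*\le\tau\le T/\tau_*$. Otherwise, a sequence of counterexamples normalized by $U_n(\tau_n)=1$ would contradict the last display. Iterating, and using monotonicity of $U$ on the two end ranges, we obtain
$$\sqrt{U(t)}\lesssim(t/\tau)^{r_1-3/4}\sqrt{U(\tau)},\qquad1\le\tau\le t\le T.\tag{18}$$

*Step 2: two nearly conserved quantities.* Define
$$[f,\phi]=\dddot f\cdot\phi-\ddot f\cdot\dot\phi+\dot f\cdot\ddot\phi-f\cdot\dddot\phi,\qquad\Omega_j=[f,\phi_{3-r_j}],\quad j=1,2.$$
The derivative of $[f,\phi]$ is $f^{(4)}\cdot\phi-f\cdot\phi^{(4)}$. Both $f^{(4)}$ and $\phi_{3-r_j}^{(4)}$ are orthogonal to $\eta$, so $|\dot\Omega_j|\lesssim t^{-1-r_j}\sqrt E$ on $[1,T]$. The variation of $\Omega_j$ on $[b,2b]\cap[1,T]$ is thus $\lesssim b^{-1-r_j}\sqrt{U(b)}$.

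Summing over dyadic intervals with (18) gives, for $\tau\le t\le T$,
$$|\Omega_1(T)-\Omega_1(t)|\lesssim\tau^{-1-r_1}\sqrt{U(\tau)}\lesssim\tau^{-7/4}|x_1|.\tag{19}$$
For fixed $x_1$, the same summation gives $\Omega_2(T)=o(T^{r_1-r_2})$. By (19) and item 4 of Lemma 2, the terminal value $\Omega_1(T)$ converges to a linear form $\ell_1(x_1)$.

To show that $\ell_1\ne0$, take the lift satisfying (12) with $u=\eta$. Estimate (9) gives $\tau|\ddot f(\tau)\cdot\eta(\tau)|\lesssim\sqrt{U(\tau)}$, so $U(\tau)\lesssim1$ by (13). Every limit (17) of these lifts has $F(1)=0$ and $F'(1)=\eta(1)$. Hence $c_1=1/(r_1-r_2)$.

Homogeneity and differentiation give
$$[\phi_r,\phi_{3-r_1}](s)=\frac{\chi(r)}{r-r_1}s^{r-r_1},$$
extended by continuity at $r=r_1$. It follows that $[F,\phi_{3-r_1}]=c_1\chi'(r_1)\ne0$. By scaling and (19),
$$[F_n,\phi_{3-r_1}]=\tau_n^{r_1-1}\Omega_1(T_n)+O(\tau_n^{-2})\quad\text{on }[1,T_n/\tau_n].$$
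Passing to the limit in distributions shows that $\tau^{r_1-1}\Omega_1(T)\to c_1\chi'(r_1)$ as $\tau$ and $T/\tau$ tend to infinity. Fix a large $\tau$ and let $T\to\infty$. The initial errors of these lifts stay bounded by (4) and (5), while $|\Omega_1(T)|$ stays bounded away from zero. So $\ell_1\ne0$.

*Step 3: the terminal value.* Fix $x_1$, and write $f=p\eta+f_\perp$ with $f_\perp=\Pi f$. By (4) and Lemma 3, $|f_\perp|+|\ddot f_\perp|\lesssim\sqrt E+\sqrt U/t$. Applying (1) on $[T-1,T]$ and then (18),
$$|f_\perp(T)|+|\dot f_\perp(T)|\lesssim\sqrt{U(T-1)/T}=o(T^{r_1-1}).$$
Since $\ddot f(T)=\dddot f(T)=0$, it follows that
$$T^{r_j-r_1}\Omega_j(T)=\alpha_jT^{1-r_1}\dot p(T)+\gamma_jT^{-r_1}p(T)+o(1),\qquad j=1,2,$$
where $\alpha_j=(3-r_j)(2-r_j)-\nu^2$ and $\gamma_j$ depends only on $\nu$. Note that $\alpha_2>(\frac32-r_2)^2-\nu^2>0$.

The left side tends to $\ell_1(x_1)$ for $j=1$ and to zero for $j=2$. Eliminating $\dot p(T)$ gives
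$$(\gamma_1-\alpha_1\gamma_2/\alpha_2)\,T^{-r_1}p(T)\to\ell_1(x_1).$$
The coefficient cannot vanish, because $\ell_1\ne0$. Since $\tilde v(T)=f(T)$, the theorem follows. ∎

**Remark 3.** The threshold corresponds to a heading change of $\sqrt{11}\log2$ radians, about $132^\circ$, each time $t$ doubles. No choice of gains allowed by Assumption 1 lowers it.

## VI. Examples

Each of the following motions is planar, has unit speed, and violates PE.

### A. Sparse turns

Suppose that a fixed smooth turn is repeated at times $t_j\to\infty$, with longer and longer straight segments in between. By Lemma 1, $\beta>0$ on any window where $\Pi$ is not constant. Each turn therefore contributes at least a fixed positive amount to $\Gamma$. The gravity estimate converges, however rare the turns are.

### B. A fading weave

Let the heading be $t^{-\gamma}\sin t$ with $\gamma>0$. A constant fit gives $\beta=O(t^{-\gamma})$. One off-diagonal entry of $\Pi(t+h)$ is $-t^{-\gamma}\sin(t+h)+o(t^{-\gamma})$, and the shifted sines stay at a positive distance from affine functions. So $\beta$ has exact order $t^{-\gamma}$.

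By Theorem 1, the gravity estimate converges from every initial condition exactly when $\gamma\le2$. By Theorem 3, the whole error converges when $\gamma<2$. For $1<\gamma<2$, this happens although the total turning is finite. The unnormalized observability Gramian on $[1,T]$ even stays bounded on a constant velocity error along the limiting heading.

### C. An endless slow turn

Let the heading be $(1+\log t)^\gamma$ with $0<\gamma\le1$. By Corollary 1 and (14), the gravity estimate converges from every initial condition exactly when $\gamma\ge1/2$.

For $\gamma<1/2$, the vehicle makes infinitely many full turns, yet the velocity error grows linearly outside a hyperplane of initial errors. Here $\int_1^\infty|\Pi(t)l(t)|^2dt=\infty$ for every nonzero affine function $l$, because $l$ has a limiting direction while $\eta$ keeps rotating. By monotonicity and compactness, the smallest eigenvalue of the Gramian tends to infinity. Together with the previous example, this shows that divergence of that eigenvalue is neither necessary nor sufficient for the observer to converge.

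## VII. Conclusions

For exact measurements and constant block-isotropic process weights, the gravity estimate of the observer of [1] converges from every initial condition precisely when $\int^\infty t^3\beta^2dt$ diverges. For directions with three bounded derivatives, the critical orders of total turning are $\sqrt{\log t}$ for gravity and $\log t$ for velocity. On logarithmic spirals, the exact velocity threshold is $\nu=\sqrt{11}$.

These statements concern a fixed starting time and do not assert robustness to noise. Extending the test to general time-varying process weights, and characterizing velocity convergence for arbitrary motions, are not settled here.
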